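\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}
\title{Ill-conditioned Kronecker sum covariance models:\\
an algorithm and a conditional computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

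\begin{abstract}
We observe one $n\times m$ matrix $X=Z_1A^{1/2}+B^{1/2}Z_2$, the sum of a signal with independent rows and a noise with independent columns. The matrices $A$ and $B$ have bounded operator norms, $\tr A=m$, the columns of $\Theta=A^{-1}$ are $d$-sparse, and $\lambda_{\min}(A)\ge1/\kappa$. Uniformly consistent estimation of $\Theta$ requires $n\gg\kappa^2$. We show that $A$ can be estimated in polynomial time, for fixed $d$, with a sample size nearly linear in $\kappa$:
\[
\frac1m\,\E\|\Theta^{1/2}(\hat A-A)\|_F^2=O\Big(\frac{\kappa d\log^2(mn\kappa)}{n}\Big).
\]
The bound holds for subgaussian data with unknown diagonal $B$. For Gaussian data it holds with arbitrary unknown $B$ if $m\ge n^2$, and with unknown, well-conditioned, $d$-sparse $B^{-1}$ if $m\ge dn$. It is minimax optimal up to logarithms for fixed $d\ge2$ and $3\le\kappa\le n$.

We then assume the conjecture of Vaikuntanathan and Zamir that short Kac walks are pseudorandom. For white Gaussian noise, fixed $d\ge5$ and $m=n^{\nu}$ with $\nu>1$, we prove that a polynomial-time estimator of $A$ can have polynomially decaying normalized Frobenius risk at $\kappa=n^\gamma$ if and only if $\gamma<1$. The same threshold holds for removing the noise. It is purely computational, since exhaustive search has risk $O(\log n/n)$ for every $\kappa$.
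\end{abstract}

\section{Introduction}
A sparse graph allows the covariance of many variables to be learned from few observations. When the variables are measured exactly, poor conditioning need not be an obstacle: the sample size for recovering a Gaussian graphical model does not involve the condition number \cite{MVL}. When they are measured with error, near collinearity is hidden by the noise, and the available guarantees contain high powers of the condition number. This paper asks how much of that dependence is necessary.

We work in the Kronecker sum model of Rudelson and Zhou \cite{RZ} and Zhou, Park and Shedden \cite{ZPS}:
\begin{equation}\label{eq:model}
X=X_0+W,\qquad X_0=Z_1A^{1/2},\qquad W=B^{1/2}Z_2 .
\end{equation}
The entries of $Z_1,Z_2\in\R^{n\times m}$ are independent, with mean $0$, variance $1$ and $\psi_2$ norm at most $K$. Thus ${\rm vec}(X)$ has covariance $A\oplus B=A\otimes I_n+I_m\otimes B$. Fix a constant $M\ge2$. We assume:
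\begin{enumerate}
\item[(A1)] $\tr A=m$.
\item[(A2)] $\kappa^{-1}I\preceq A\preceq MI$, each column of $\Theta=A^{-1}$ has at most $d$ nonzero entries, and $0\preceq B\preceq MI$.
\end{enumerate}
Let $\cA(d,\kappa)$ be the set of such matrices $A$. Condition (A1) is the normalization of \cite{RZ,ZPS}. It implies that the least admissible $\kappa$ is within a factor $M$ of the condition number of $A$.

Zhou, Park and Shedden estimate $\Theta$ by corrected nodewise regressions. They assume $\kappa=O(\sqrt{n/\log m})$ and obtain a relative operator norm error of order $d\kappa^4\sqrt{\log m/n}$. For $\Theta$ an assumption of this kind cannot be avoided, because consistency requires $n\gg\kappa^2$ (Proposition~\ref{prop:lower}). Many uses of the model, however, need only $A$. An important one is the reconstruction of $X_0$. If $B=\tau I$, the best linear reconstruction is
\begin{equation}\label{eq:wiener}
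XF(A),\qquad F(A)=A(A+\tau I)^{-1},
\end{equation}
and $F$ is Lipschitz in $A$ whatever the value of $\kappa$. The question is whether an efficient method can exploit the sparsity of $\Theta$ when $\Theta$ itself cannot be estimated.

\noindent{\bf Main results.}
We show that it can. Theorem~\ref{thm:main} gives an estimator of $A$ whose risk is of order $\kappa d/n$ up to logarithms and whose running time is polynomial for fixed $d$. It does not know $B$. It covers subgaussian data when $B$ is diagonal, and Gaussian data when $m\ge n^2$, or when $m\ge dn$ and $B^{-1}$ is sparse and well conditioned. This result is unconditional.

Theorem~\ref{thm:hard} shows, under a pseudorandomness conjecture, that efficient methods cannot go further. Once $\kappa\ge n$, no polynomial-time method attains any polynomial rate, even with $d=5$, known white Gaussian noise, and $n$ within logarithmic factors of $m$. On the same instances the rate $1/n$ is attainable, up to a logarithm, if we remove either the limit on computation or the measurement error (Proposition~\ref{prop:bench}). Under the conjecture, measurement error therefore turns a tractable problem into an intractable one without making it statistically much harder.

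\section{Models and methods}\label{sec:methods}
Write $\theta_j$ for the $j$th column of $\Theta$. For symmetric $A'$ define the loss
\[
\Psi(A')=\|\Theta^{1/2}(A'-A)\|_F^2\ \ge\ M^{-1}\|A'-A\|_F^2 .
\]
Our method rests on the following nodewise decomposition.

\begin{proposition}\label{prop:identity}
For $A\in\cA(d,\kappa)$ and symmetric $A'$,
\[
\Psi(A')=\sum_{j=1}^m\big\langle A'\theta_j-e_j,\ (A'-A)e_j\big\rangle
\qquad\text{and}\qquad
\sum_{j=1}^m\|A'\theta_j-e_j\|_2^2\le\kappa\,\Psi(A').
\]
\end{proposition}
\begin{proof}
Put $\Delta=A'-A$. Then $A'\Theta-I=\Delta\Theta$, so the two sums are $\tr(\Delta\Theta\Delta)$ and $\tr(\Delta\Theta^2\Delta)$. Finally, $\Theta^2\preceq\kappa\Theta$.
\end{proof}

If a guess $A'$ is poor, then the errors in its columns correlate with residuals $A'w-e_j$, for suitable sparse vectors $w$. A fresh row of $X$ measures such a correlation with variance $O(\|A'w-e_j\|_2^2)$. By the second bound, these variances sum to $O(\kappa\Psi)$ while the correlations sum to $\Psi$. This is why only one power of $\kappa$ appears.

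We keep weights on the candidates $w$ for each column of $\Theta$. In each round we choose guesses against which the weighted candidates gain essentially nothing. We then reward the candidates that expose errors. The true columns can outperform the weighted average only by a limited total amount, so most guesses must be good.

Let $x_t\in\R^m$ be the $t$th row of $X$, and put
\[
\hat\tau_t=\|x_t\|_2^2/m-1,\qquad\hat\Gamma_t=x_tx_t^T-\hat\tau_tI .
\]
This is a one-row version of the corrected Gram matrix of \cite{RZ}, and $\E\hat\Gamma_t=A$ by (A1). Let $\cS=\{A':\kappa^{-1}I\preceq A'\preceq MI\}$. The Frobenius projection $\Pi_\cS$ symmetrizes a matrix and clips its eigenvalues.

Let $\cC$ be the set of $d$-sparse $w\in\R^m$ with entries in $(dn)^{-1}\mathbb Z$ and $\|w\|_2\le2\kappa$. Let $\cP$ be the convex set of tuples $p=(p_1,\dots,p_m)$ of probability distributions on $\cC$ such that
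\begin{equation}\label{eq:load}
\sum_{j}\sum_{w}p_j(w)\,ww^T\preceq4\kappa^2I .
\end{equation}
For a function $f$ on $[m]\times\cC$ write $p[f]=\sum_{j,w}p_j(w)f(j,w)$. Let $H(p)$ be the sum of the Shannon entropies of the $p_j$. With a sufficiently large constant $C_*=C_*(K,M)$, set
\[
L=\log(mn\kappa),\qquad\lambda=C_*L,\qquad\eta=\frac1{8\lambda\kappa}.
\]

\noindent\textsc{Algorithm 1: Input $X$.} Set $G_0=0$. For $t=1,\dots,n$:

\noindent{\bf(1)} Let $p^t$ maximize $p[G_{t-1}]+H(p)$ over $\cP$. Compute a matrix $\Theta_t$ within Frobenius distance $1/n$ of the matrix whose $j$th column is $\sum_wp^t_j(w)w$.

\noindent{\bf(2)} Starting from $A_{t,1}=I$, compute
\[
A_{t,i+1}=\Pi_\cS\Big(A_{t,i}-\frac{A_{t,i}\Theta_t-I}{3\kappa n}\Big),\qquad i=1,\dots,n^2 .
\]

\noindent{\bf(3)} Read $x_t$. With $\avg_i$ denoting the average over $1\le i\le n^2$, set
\begin{align*}
v_t(j,w)&=\eta^2\avg_i\|A_{t,i}w-e_j\|_2^2,\\
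y_t(j,w)&=\eta\avg_i\big\langle A_{t,i}w-e_j,\ (A_{t,i}-\hat\Gamma_t)e_j\big\rangle-\lambda v_t(j,w),\\
G_t&=G_{t-1}+\min(y_t,1).
\end{align*}
Output $\hat A=n^{-1}\sum_t\avg_iA_{t,i}\in\cS$.

We have $\log|\cC|=O(dL)$. Step (1) is a strictly feasible convex program in $m|\cC|$ variables with a strongly concave objective, so the ellipsoid method reaches the required accuracy in polynomial time. The total running time is $(mn\kappa)^{O(d)}$.

\subsection{Dependent measurement errors}
If $B$ is not diagonal, a new row is not independent of the past. We remove most of the dependence by adding noise with the complementary covariance.

\noindent\textsc{Algorithm 2: Input $X$ and an estimate $0\preceq\hat B\preceq MI$.} Draw an independent standard Gaussian matrix $Z_3$, and apply Algorithm 1 to
\[
\tilde X(\hat B)=X+(2MI-\hat B)^{1/2}Z_3 .
\]
The estimate $\hat B$ is computed from the same matrix $X$, and the resulting rows are not exactly independent. We can tolerate this because the loss of Algorithm 1 has a very light tail. The constraint \eqref{eq:load} is imposed to secure that tail.

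\subsection{Notation and organization}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\langle P,Q\rangle=\tr(P^TQ)$ and $a\wedge b=\min(a,b)$. Positive constants $c,C,\dots$ depend only on $K$ and $M$, and also on $\tau$ in statements about $B=\tau I$. In those statements $\tau\in(0,M]$ is fixed and known. Throughout, $n\ge4$, $m\ge\max(2,\log n)$ and $d\le m$. Running times refer to real arithmetic with standard matrix factorizations and Gaussian sampling.

\noindent{\bf Organization.}
Section~\ref{sec:theory} states the results, derives the two main theorems from two lemmas, and discusses earlier work. Section~\ref{sec:lemmas} proves the lemmas, and Section~\ref{sec:conclusion} concludes. The appendices contain the remaining proofs.

\section{Theoretical properties}\label{sec:theory}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:model} under (A1) and (A2), in one of the following cases.
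\begin{enumerate}
\item[(a)] $B$ is diagonal. Put $n_*=n$.
\item[(b)] The data are Gaussian and $B$ is arbitrary. Put $n_*=n\wedge\sqrt m$.
\item[(c)] The data are Gaussian, $B\succeq M^{-1}I$, and $B^{-1}$ has $d$-sparse columns. Put $n_*=n\wedge(m/d)$.
\end{enumerate}
In each case there is an estimator $\hat A\in\cS$, which uses $d,\kappa,K,M$ but not $B$ and runs in time $(mn\kappa)^{O(d)}$, such that
\begin{equation}\label{eq:main}
\frac1m\,\E\|\Theta^{1/2}(\hat A-A)\|_F^2\le\frac{C\kappa dL^2}{n_*}.
\end{equation}
\end{theorem}

For an estimator $\hat A$, and for a reconstruction $\hat X_0$ when $B=\tau I$, define
\[
R_{\rm cov}=\frac1m\E\|\hat A-A\|_F^2,\qquad
R_{\rm den}=\frac1{nm}\E\|\hat X_0-XF(A)\|_F^2 .
\]
For Gaussian data $XF(A)=\E[X_0\mid X]$. Thus $R_{\rm den}$ is the mean squared error per entry in excess of that of an oracle who knows $A$.

\begin{corollary}\label{cor:main}
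The estimator of Theorem~\ref{thm:main} satisfies
\[
R_{\rm cov}\le\frac{C\kappa dL^2}{n_*},\qquad
\frac{\E\|\hat A^{-1}-\Theta\|_F^2}{m\kappa^2}\le\frac{C\kappa^2dL^2}{n_*}.
\]
If $B=\tau I$, a reconstruction with $R_{\rm den}\le C\kappa dL^2/n$ is computable in time $(mn\kappa)^{O(d)}$.
\end{corollary}

For fixed $d$ and $n_*=n$, both \eqref{eq:main} and, when $\kappa^2\le n$, the bound for $\Theta$ are optimal up to $L^2$.

\begin{proposition}\label{prop:lower}
Let the data be Gaussian with $B=\tau I$, and let $d\ge2$ and $3\le\kappa\le n$. For all estimators $\hat A$ and $\hat\Theta$, with suprema over $\cA(d,\kappa)$,
\[
\sup\frac{\E\Psi(\hat A)}m\ge\frac{c\kappa}n,\qquad
\sup R_{\rm cov}\ge\frac cn,\qquad
\sup\frac{\E\|\hat\Theta-\Theta\|_F^2}{m\kappa^2}\ge c\Big(1\wedge\frac{\kappa^2}n\Big).
\]
\end{proposition}

The lower bound for $R_{\rm cov}$ does not involve $\kappa$. For this risk the obstacle is computational. A \emph{rotation circuit of depth $\ell$} is a product $U=U_\ell\cdots U_1\in SO(k)$ in which each $U_j$ rotates some disjoint pairs of coordinates and fixes the rest.

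\noindent{\bf(A3)} For some $a\ge1$ there is a polynomial-time sampler of rotation circuits of depth $\lceil\log^ak\rceil$ with the following property. For every polynomial-time test which is given only the matrix $U$, and must decide whether it came from the sampler or from Haar measure on $SO(k)$, the sum of the two error probabilities is bounded away from $0$ as $k\to\infty$.

Kac's walk repeatedly rotates a random pair of coordinates by a random angle. Vaikuntanathan and Zamir \cite{VZ} conjecture that after $k(\log k)^{O(1)}$ steps it is computationally indistinguishable from Haar measure. This implies (A3); see Appendix~\ref{app:kac}. The conjecture is unproved. Pillai, Smith and Vaikuntanathan \cite{PSV} establish its analogue for tests given by polynomials of polylogarithmic degree.

Let $\cA^*(d,\kappa)$ consist of the $A\in\cA(d,\kappa)$ for which every nonzero $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ is at least $1/6$.

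\begin{theorem}\label{thm:hard}
Assume (A3) and put $b=10a$. Let the data be Gaussian with $B=\tau I$. Let $m=m_n$ and $\kappa=\kappa_n$ be efficiently computable sequences with
\[
n\log^bn\le m\le n^{O(1)},\qquad\kappa\ge\sqrt n\log^bn .
\]
Then every polynomial-time estimator satisfies, for all large $n$,
\[
\sup_{A\in\cA^*(5,\kappa)}R_{\rm cov}\ \ge\ \frac1{\log^bn}\Big(1\wedge\frac\kappa n\Big)^2 .
\]
The same bound holds for $R_{\rm den}$ and every polynomial-time reconstruction.
\end{theorem}

Both the limit on computation and the noise are needed for this conclusion.

\begin{proposition}\label{prop:bench}
(a) Under (A1) and (A2), with subgaussian data and arbitrary unknown $B$, an exhaustive search estimator has $R_{\rm cov}\le Cd\log(mn)/n$, whatever the value of $\kappa$.

(b) For Gaussian data with $B=0$, an estimator running in time $(mn\kappa)^{O(d)}$ has $R_{\rm cov}\le CdL/n$ on $\cA^*(d,\kappa)$.
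\end{proposition}

\begin{remark}
Fix $d\ge5$, and take Gaussian data with $B=\tau I$, $m=\lceil n^\nu\rceil$ and $\kappa=n^\gamma$, for rational $\nu>1$ and $\gamma>0$. The minimax value of $R_{\rm cov}$ is $n^{-1+o(1)}$ for every $\gamma$. For $\gamma<1$, Algorithm 1 attains $n^{\gamma-1+o(1)}$. Under (A3), efficient estimators lose a polynomial factor for every $\gamma>1/2$, that is, as soon as one leaves the range of \cite{ZPS}. For $\gamma\ge1$ they attain no polynomial rate.
\end{remark}

\subsection{Proof sketch of Theorems \ref{thm:main} and \ref{thm:hard}}
We split the score in Algorithm 1 into its mean and its fluctuation. Let $r_t(j,w)=\eta\avg_i(A_{t,i}w-e_j)\in\R^m$, so that $\|r_t\|_2^2\le v_t$. Then $y_t=\mu_t+\xi_t-\lambda v_t$, where
\[
\mu_t(j,w)=\eta\avg_i\big\langle A_{t,i}w-e_j,(A_{t,i}-A)e_j\big\rangle,\qquad
\xi_t(j,w)=\big\langle r_t(j,w),(A-\hat\Gamma_t)e_j\big\rangle .
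\]
Step (2) makes $p^t[\mu_t]$ at most negligible, while Proposition~\ref{prop:identity} makes $\mu_t$ large at the true columns. The first lemma says that the penalty $\lambda v_t$ absorbs all fluctuations. Put $h(y)=y^2\wedge|y|$.

\begin{lemma}\label{lem:fluct}
Let $A\in\cA(d,\kappa)$ and let $B$ be diagonal with $\|B\|\le2M$. There is $c_0>0$ such that, if $C_*$ is large enough, then for either sign and every $p\in\cP$ determined by $x_1,\dots,x_{t-1}$,
\[
\E\Big[\exp\big(c_0\,p[\pm\xi_t+h(y_t)-\lambda v_t]\big)\ \Big|\ x_1,\dots,x_{t-1}\Big]\le e^{1/n}.
\]
\end{lemma}

For Theorem~\ref{thm:hard} we turn a rotation circuit into a vector autoregression whose intermediate states have small variance. The reduction does not know the circuit, so it must replace these states by pure noise. At $\kappa\approx n$ they are too large to be discarded outright. The second lemma shows that they can be discarded once their labels and signs are randomized.

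\begin{lemma}\label{lem:hide}
Let $\Sigma_0=\diag(\Sigma_1,\sigma^2I_p)\succeq\tau I$ have order $q$. Let $\Delta$ be symmetric, with zero diagonal and with zero block in the position of $\Sigma_1$. Suppose $\epsilon:=n\|\Delta\|^2/\tau^2\le1/2$. Let $P=\diag(I,\Pi)$, where $\Pi$ is a uniform signed permutation matrix of order $p$. Then
\[
1+\chi^2\Big(\E_P\,N(0,\Sigma_0+P\Delta P^T)^{\otimes n}\ \Big\|\ N(0,\Sigma_0)^{\otimes n}\Big)
\le\exp\big\{\epsilon^2(4+4\log p+q/n)\big\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
We first show that, for diagonal $B$ with $\|B\|\le2M$ and any $n\ge2$, the output of Algorithm 1 satisfies
\begin{equation}\label{eq:tail}
\E\exp\Big(\frac{c\,n\Psi(\hat A)}{\kappa L}\Big)\le\exp(CmdL).
\end{equation}
Case (a) follows from this by Jensen's inequality.

\noindent{\bf Step 1: a pathwise regret bound.}
Round the entries of $\Theta$ toward zero to $(dn)^{-1}\mathbb Z$, and call the result $\Theta^\circ$. Rows and columns are $d$-sparse, so $\|\Theta^\circ-\Theta\|\le1/n$ and $\|\Theta^\circ\|\le2\kappa$. Hence the tuple $p^*$ of point masses at the columns of $\Theta^\circ$ lies in $\cP$.

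Let $\Upsilon(G)=\max_{p\in\cP}\{p[G]+H(p)\}$. Up to an additive constant, the objective is $-\sum_j\KL(p_j\|\pi_j)$ with $\pi_j\propto e^{G(j,\cdot)}$. The Pythagorean inequality for relative entropy on a convex set \cite{Csi} therefore gives
\[
p[G_{t-1}]+H(p)\le\Upsilon(G_{t-1})-\sum_j\KL(p_j\|p^t_j)\qquad\text{for all }p\in\cP .
\]
For real $y$ we have $e^{y\wedge1}\le1+y+h(y)$ and $y\wedge1\ge y-h(y)$. By the variational formula for relative entropy,
\[
\Upsilon(G_t)-\Upsilon(G_{t-1})\le\sum_j\log\sum_wp^t_j(w)e^{y_t(j,w)\wedge1}\le p^t[y_t+h(y_t)].
\]
Also $\Upsilon(0)\le m\log|\cC|$ and $\Upsilon(G_n)\ge\sum_tp^*[y_t-h(y_t)]$. Summing over $t$ and rearranging,
\begin{equation}\label{eq:regret}
\sum_tp^*[\mu_t-2\lambda v_t]\le m\log|\cC|+\sum_tp^t[\mu_t]+D,
\end{equation}
where
\[
D=\sum_tp^t[\xi_t+h(y_t)-\lambda v_t]+\sum_tp^*[-\xi_t+h(y_t)-\lambda v_t].
\]
Lemma~\ref{lem:fluct}, iterated over $t$, and the Cauchy--Schwarz inequality give $\E e^{c_0D/2}\le e$.

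\noindent{\bf Step 2: the weighted candidates gain little.}
By \eqref{eq:load} and Jensen's inequality, $\|\Theta_t\|\le2\kappa+1/n$. So $R_i=A_{t,i}\Theta_t-I$ satisfies $\|R_i\|_F\le3M\kappa\sqrt m$. Put $\delta=1/(3\kappa n)$. Since $A\in\cS$,
\[
\|A_{t,i+1}-A\|_F^2\le\|A_{t,i}-A\|_F^2-2\delta\langle R_i,A_{t,i}-A\rangle+\delta^2\|R_i\|_F^2 .
\]
Summing over $i$ gives $\avg_i\langle R_i,A_{t,i}-A\rangle\le3M^2\kappa m/n$. Replacing $\Theta_t$ by the exact matrix of means changes this by at most $M^2\sqrt m/n$. Thus
\[
\sum_tp^t[\mu_t]\le4M^2\eta\kappa m\le Cm .
\]

\noindent{\bf Step 3: the true columns gain the loss.}
Let $\Psi_t=\avg_i\Psi(A_{t,i})$. Proposition~\ref{prop:identity} and $\|\Theta^\circ-\Theta\|\le1/n$ give
\[
p^*[\mu_t]\ge\eta\big(\Psi_t-M^2m/n\big),\qquad
p^*[v_t]\le2\eta^2\big(\kappa\Psi_t+M^2m/n^2\big).
\]
As $\lambda\eta=1/(8\kappa)$, the left side of \eqref{eq:regret} is at least $\frac\eta2\sum_t\Psi_t-Cm$. By convexity $\sum_t\Psi_t\ge n\Psi(\hat A)$. Therefore $\eta n\Psi(\hat A)/2\le CmdL+D$, which proves \eqref{eq:tail}.

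\noindent{\bf Step 4: dependent noise.}
Now let the data be Gaussian. Let $\hat B$ be any function of $X$ with values in a fixed finite set $\cB\subset\{B':0\preceq B'\preceq MI\}$. We claim that Algorithm 2 satisfies
\begin{equation}\label{eq:oracle}
\frac1m\E\Psi(\hat A)\le\frac{C\kappa L}n\Big(dL+\E\|\hat B-B\|_F^2+\frac{\log|\cB|}m\Big).
\end{equation}
For fixed $B'\in\cB$, the matrix $\tilde X(B')$ has covariance $\Sigma+I_m\otimes(B-B')$, where $\Sigma=A\oplus2MI$. The matrix $E=\Sigma^{-1/2}(I_m\otimes(B-B'))\Sigma^{-1/2}$ has $\|E\|\le1/2$. So the likelihood ratio with respect to $N(0,\Sigma)$ has second moment
\[
\det(I-E^2)^{-1/2}\le\exp\big(m\|B-B'\|_F^2\big).
\]
Let $J(B')$ be the exponent on the left of \eqref{eq:tail} when Algorithm 1 is run on $\tilde X(B')$. Since \eqref{eq:tail} holds under $N(0,\Sigma)$, the Cauchy--Schwarz inequality gives
\[
\E\exp\Big\{\tfrac12\big(J(B')-m\|B-B'\|_F^2\big)\Big\}\le e^{CmdL}.
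\]
Sum over $B'\in\cB$, keep only the term $B'=\hat B$, and apply Jensen's inequality. This proves \eqref{eq:oracle}.

\noindent{\bf Step 5: estimating $B$.}
By (A1), $\hat\Gamma_B=XX^T/m-I$ has mean $B$. Put $\delta=\|\hat\Gamma_B-B\|_{\max}$. Each entry of $\hat\Gamma_B-B$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $C/\sqrt m$ and operator norm at most $C/m$. The Hanson--Wright inequality \cite{RV}, a union bound and $\log n\le m$ give $\E\delta^2\le CL/m$.

In case (b), discard rows so that $n\le\lceil\sqrt m\rceil$. Clip the entries of $\hat\Gamma_B$ to $[-M,M]$, round them to $m^{-1}\mathbb Z$, and project onto $\{0\preceq B'\preceq MI\}$. Then $\log|\cB|\le Cn^2L$ and $\E\|\hat B-B\|_F^2\le Cn^2L/m$. The bracket in \eqref{eq:oracle} is at most $CdL$, as required.

In case (c), let $\phi_i$ be the $i$th column of $B^{-1}$. Let $\hat\phi_i$ minimize $\|\hat\Gamma_B\phi-e_i\|_\infty$ over $d$-sparse $\phi$ with entries in $(dm)^{-1}\mathbb Z$ and $\|\phi\|_2\le M$. Comparison with the rounding of $\phi_i$ shows that $z=\hat\phi_i-\phi_i$ satisfies $\|Bz\|_\infty\le2M\sqrt d\,\delta+M/m$. Since $z$ is $2d$-sparse,
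\[
M^{-1}\|z\|_2^2\le z^TBz\le\sqrt{2d}\,\|z\|_2\|Bz\|_\infty,
\]
and so $\E\|z\|_2^2\le Cd^2L/m$. Project $(\hat\phi_1,\dots,\hat\phi_n)$ onto $\{M^{-1}I\preceq\cdot\preceq MI\}$ and invert it to obtain $\hat B$. Inversion is $M^2$-Lipschitz in Frobenius norm on this set. Thus $\E\|\hat B-B\|_F^2\le Cnd^2L/m$ and $\log|\cB|\le CndL$. Now \eqref{eq:oracle} gives the bound $C\kappa dL^2(1/n+d/m)$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
The classes increase with $\kappa$, so we may assume $\kappa\le n$. Put $k=2n$ and $\ell=2\lceil\log^ak\rceil$. We shall contradict (A3) from a polynomial-time reconstruction which satisfies, along some sequence of $n$,
\begin{equation}\label{eq:contra}
\varrho:=\sup R_{\rm den}=o\Big(\frac{\kappa^2}{n^2\ell^9}\Big),\qquad
\frac{\kappa^2}{n\ell^8}\to\infty,\qquad m\ge2k(\ell+1).
\end{equation}
This proves the assertion for $R_{\rm den}$. By \eqref{eq:crossfit} in Appendix~\ref{app:cor}, an estimator of $A$ from $n$ rows yields a reconstruction of $2n$ rows with $R_{\rm den}\le CR_{\rm cov}$. The hypotheses of the theorem imply \eqref{eq:contra} also after doubling $n$, so the assertion for $R_{\rm cov}$ follows as well.

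\noindent{\bf Step 1: a graphical model from a circuit.}
Every angle is the sum of two angles at distance at least $\pi/8$ from $(\pi/2)\mathbb Z$. We may therefore write a sampled circuit as $U=U_\ell\cdots U_1$, where every nonzero entry of every $U_j$ has modulus at least $\sin(\pi/8)$. With $\rho=\sqrt{1-1/\ell}$ and independent standard Gaussian vectors $g_0,\dots,g_\ell\in\R^k$, define
\[
\zeta_0=g_0,\qquad\zeta_j=\rho\,U_j\zeta_{j-1}+\ell^{-1/2}g_j\quad(1\le j\le\ell).
\]
The covariance of $(\zeta_0,\dots,\zeta_\ell)$ has unit diagonal and is orthogonally similar to $(\rho^{|i-j|})_{i,j}\otimes I_k$. Its eigenvalues lie in
\[
\Big[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}\Big]\subset\Big[\frac1{4\ell},4\ell\Big].
\]
Its inverse is block tridiagonal, with diagonal blocks $\ell I$ or $\ell(1+\rho^2)I$ and subdiagonal blocks $-\ell\rho U_j$. So the inverse has $5$-sparse columns, and its nonzero partial correlations have modulus at least $\rho\sin(\pi/8)/(1+\rho^2)>1/6$.

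Multiply the end states $\zeta_0,\zeta_\ell$ by $\sqrt s$ and the interior states by $\sqrt{s_0}$, where
\[
s=\frac\kappa{n\ell^4},\qquad s_0=\frac{4\ell}\kappa .
\]
For large $n$ we have $s_0\le s\le1/(4\ell)$. The resulting covariance $A_U$ thus satisfies $\kappa^{-1}I\preceq A_U\preceq I$. A \emph{random block} is obtained by sampling a circuit, forming $A_U$, and applying a uniform signed permutation to all the interior coordinates.

Let $A$ be block diagonal with $T=\lfloor m/(2k(\ell+1))\rfloor$ independent random blocks, followed by a multiple of the identity chosen so that $\tr A=m$. This multiple lies in $[1,2]$ and does not depend on the circuits. Scalings and signed permutations preserve sparsity and the moduli of partial correlations. Hence $A\in\cA^*(5,\kappa)$ always.

\noindent{\bf Step 2: discarding the interior.}
Let $A_U^0$ be obtained from $A_U$ by setting to zero every off-diagonal entry that involves an interior coordinate. Then
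\begin{equation}\label{eq:small}
\|A_U-A_U^0\|^2\le\big(4\ell\sqrt{ss_0}+4\ell s_0\big)^2\le\frac{256}{n\ell}.
\end{equation}
Apply Lemma~\ref{lem:hide} with $\Sigma_0=A_U^0+\tau I$. Here $\epsilon=O(1/\ell)$, $q/n=2(\ell+1)$ and $\log p=O(\ell)$. So for every circuit, the law of $n$ noisy rows of the block, averaged over the signed permutation, is within $O(\ell^{-1/2})$ in total variation of $N(0,A_U^0+\tau I)^{\otimes n}$.

The latter law depends on the circuit only through the matrix $U$. Its interior coordinates are independent noise, and its two ends have covariance
\begin{equation}\label{eq:ends}
\begin{pmatrix}\omega I&\beta U^T\\ \beta U&\omega I\end{pmatrix},
\qquad\omega=s+\tau,\quad\beta=s\rho^\ell\in[s/2,s].
\end{equation}

\noindent{\bf Step 3: the test.}
Given $U\in SO(k)$, choose one of the $T$ positions uniformly. Fill its columns with $n$ rows from $N(0,A_U^0+\tau I)$. Generate all the other columns from the noisy model of Step 1, using the sampler. Run the reconstruction on the resulting matrix.

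Let $Y_0,Y_1\in\R^{n\times k}$ be the data at the two ends of the chosen block. Let $\hat Y$ be the output on the columns of $Y_1$. Inverting \eqref{eq:ends} shows that the filter $F(A_U^0)$ returns $\alpha_1Y_1+\alpha_0Y_0U^T$ on these columns, where
\[
\alpha_1=1-\frac{\tau\omega}{\omega^2-\beta^2},\qquad
\alpha_0=\frac{\tau\beta}{\omega^2-\beta^2}\ge cs .
\]
Put $V=(\hat Y-\alpha_1Y_1)/\alpha_0$. The test declares ``circuit'' if $\|V-Y_0U^T\|_F^2\le\tau n^2/8$. It runs in polynomial time.

\noindent{\bf Step 4: circuits are accepted.}
Suppose $U$ comes from the sampler. By Step 2 we may, at a cost $o(1)$ in probability, assume that the chosen block is also a random block. The blocks are then identically distributed, and the chosen position is independent of them and of the data. So the expected squared distance from $\hat Y$ to the corresponding columns of $XF(A)$ is at most $nm\varrho/T\le Cn^2\ell\varrho$.

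For positive semidefinite $A',A''$ we have
\begin{equation}\label{eq:resolvent}
F(A')-F(A'')=\tau(A'+\tau I)^{-1}(A'-A'')(A''+\tau I)^{-1}.
\end{equation}
By \eqref{eq:small}, replacing the true filter by $F(A_U^0)$ changes these $k$ columns by at most $Cnk/(n\ell)\le Cn$ in expected squared norm. Thus, by \eqref{eq:contra},
\[
\E\|V-Y_0U^T\|_F^2\le\frac{Cn^2}{s^2}\Big(\ell\varrho+\frac1n\Big)=o(n^2).
\]
The test accepts with probability $1-o(1)$.

\noindent{\bf Step 5: Haar matrices are rejected.}
Let $Q$ project onto the orthogonal complement in $\R^k$ of the row space of $Y_1$. It has rank $n$. Put $S=Y_0U^TQ$. By \eqref{eq:ends},
\[
Y_0U^T=(\beta/\omega)Y_1+(\omega-\beta^2/\omega)^{1/2}Z,
\]
where $Z$ is standard Gaussian and independent of $Y_1$. Since $\omega-\beta^2/\omega\ge\tau$, we have $\|S\|_F^2\ge\tau n^2/2$ with probability $1-o(1)$. On this event, acceptance implies $\|VQ-S\|_F\le\|S\|_F/2$. The squared cosine of the angle between $VQ$ and $S$ is then at least $3/4$.

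The likelihood of the data depends on $U$ only through $\tr(Y_1UY_0^T)$. When $U$ is Haar distributed, its conditional law given the data is therefore invariant under $U\mapsto OU$, for every rotation $O$ of the range of $Q$. This map sends $S$ to $SO^T$. The matrix $V$ depends only on the data and on independent randomness. For uniform $O$,
\[
\E_O\langle VQ,SO^T\rangle^2=\frac{\|S^TVQ\|_F^2}n\le\frac{\|S\|_F^2\|VQ\|_F^2}n .
\]
So the squared cosine has mean at most $1/n$, and the test accepts with probability $o(1)$. Together with Step 4, this contradicts (A3). \qed

\subsection{Related work and discussions}
Corrected nodewise regression under additive noise is due to Loh and Wainwright \cite{LW}. Rudelson and Zhou \cite{RZ} treat regression with dependent errors, and graph estimation in the Kronecker sum model is developed in \cite{PSZ,FJSZ,ZPS}. These works aim at $\Theta$ or at regression coefficients. By Proposition~\ref{prop:lower}, no guarantee that passes through a consistent estimate of $\Theta$ can cover $\sqrt n\ll\kappa\ll n$. Where $\Theta$ can be estimated, Corollary~\ref{cor:main} replaces the factor $\kappa^4$ in the relative error of \cite{ZPS} by the optimal factor $\kappa$. Our result does not contain theirs. They bound the stronger operator norm, allow dependent subgaussian noise, and use a method whose cost is not exponential in $d$.

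Without noise, guarantees free of the condition number appear in \cite{MVL,KKMM}. Multiplicative weights are used for nodewise regression in \cite{KM,CS}, with the observed variables as features. In Algorithm 1 the features are residuals of the algorithm's own guesses, and this couples all the nodes.

Several ingredients come from online learning. Choosing forecasts against which a weighted bettor gains nothing is the idea of defensive forecasting \cite{VTS}. Step (2) solves an expected variational inequality \cite{ZAT} by online gradient descent \cite{Zin}. The penalty $\lambda v_t$ is in the spirit of second-order regret bounds \cite{CMS}. The estimator of $B^{-1}$ in case (c) is a variant of CLIME \cite{CLL}.

Computational lower bounds by reduction were developed for sparse principal components by Berthet and Rigollet \cite{BR}. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} give evidence for a gap, quadratic in the degree, for noiseless Gaussian graphical models. In Theorem~\ref{thm:hard} the degree is constant. Circuits were placed in the hidden nodes of discrete Markov random fields by Bogdanov, Mossel and Vadhan \cite{BMV}. In our construction every node is observed, and Lemma~\ref{lem:hide} is what brings the condition number down to the threshold. Related bounds for permutation mixtures appear in \cite{HN}. Proposition~\ref{prop:bench} uses standard entropy arguments and serves as a benchmark.

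\section{Proof of Lemmas \ref{lem:fluct} and \ref{lem:hide}}\label{sec:lemmas}
We use the Hanson--Wright inequality in the following form \cite{RV}. Let $x=Jz$, where $\|J\|^2\le3M$ and $z$ has independent centered entries with $\psi_2$ norm at most $K$. If $\|N\|\le c$, then
\begin{equation}\label{eq:HW}
\log\E\exp\big(x^TNx-\E x^TNx\big)\le C\|N\|_F^2 .
\end{equation}
If also $N\succeq0$, it follows that
\begin{equation}\label{eq:HWpsd}
\log\E\exp(x^TNx)\le C\tr N .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Condition on the earlier rows and drop the index $t$. Then $p,r,v,\mu$ are fixed. Since $B$ is diagonal, $x=x_t$ keeps its unconditional law, and \eqref{eq:HW} and \eqref{eq:HWpsd} apply to it.

\emph{Large coordinates.} Let $\Lambda=C_0L$, where $C_0\ge1$ is a constant, and put
\[
\Omega_1=\sum_jx_j^2\,1\{x_j^2>\Lambda\},\qquad\Omega_2=(\|x\|_2^2-C_0m)_+ .
\]
By \eqref{eq:HWpsd} there is $c_1>0$ with $\E\exp(c_1\|x_S\|_2^2)\le e^{|S|}$ for all $S\subset[m]$. Note that $\Omega_1\le\max_S(2\|x_S\|_2^2-\Lambda|S|)$. For $C_0$ large enough, therefore,
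\[
\E e^{c_1\Omega_1/2}\le\big(1+e^{1-c_1\Lambda/2}\big)^m\le e^{1/n},\qquad
\E e^{c_1\Omega_2/2}\le1+e^{m-c_1C_0m}\le e^{1/n}.
\]
The last step uses $m\ge\log n$. Fix this $C_0$. Then $\E e^{c_1(\Omega_1+\Omega_2)/4}\le e^{1/n}$.

\emph{A pointwise bound.} Fix $(j,w)$, and let $r_j$ be the $j$th coordinate of $r=r(j,w)$. We have $\sqrt v\le3M\eta\kappa\le M/\lambda$. Thus $\lambda v\le M\sqrt v$, and $\|r\|_2\le1$ if $C_*\ge M$. Also $|\mu|\le M\sqrt v$. Write $y=a_1+a_2+a_3$, where
\[
a_1=\mu-\lambda v+r^TAe_j+(\hat\tau\wedge C_0)r_j,\qquad
a_2=-(r^Tx)x_j,\qquad a_3=(\hat\tau-C_0)_+r_j .
\]
Then $h(a_1)\le(3M+C_0)^2v$ and $h(a_3)\le\Omega_2/m$. Use $h(a_2)\le a_2^2$ when $x_j^2\le\Lambda$ and $h(a_2)\le|a_2|$ otherwise. This gives
\[
h(a_2)\le\Lambda(r^Tx)^2+x_j^2\,1\{x_j^2>\Lambda\}.
\]
Since $h(y)\le9\max_ih(a_i)$, we obtain
\begin{equation}\label{eq:point}
p[h(y)]\le Cp[v]+9\Lambda\,x^TNx+9(\Omega_1+\Omega_2),\qquad N=p[rr^T].
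\end{equation}

\emph{The quadratic forms.} Clearly $\tr N\le p[v]$. With $\bar A=\avg_iA_{t,i}$, the constraint \eqref{eq:load} gives
\[
N\preceq2\eta^2\big(4\kappa^2\bar A^2+I\big)\preceq(M/\lambda)^2I .
\]
So $\Lambda\|N\|\le1$ if $C_*$ is large. Next let $R$ have columns $\sum_wp_j(w)r(j,w)$. Then $RR^T\preceq N$, so $\|R\|\le1$ and $\|R\|_F^2\le p[v]$. Put $R_0=R-(\tr R/m)I$. We have $\|R_0\|\le2$, $\|R_0\|_F\le\|R\|_F$, and
\[
p[\xi]=\langle R,A-\hat\Gamma\rangle=\E x^TR_0x-x^TR_0x .
\]
Apply H\"older's inequality to the three random terms $\pm p[\xi]$, $9\Lambda x^TNx$ and $9(\Omega_1+\Omega_2)$. By \eqref{eq:HW}, \eqref{eq:HWpsd} and \eqref{eq:point}, a small constant $c_0$ satisfies
\[
\log\E\exp\big(c_0\,p[\pm\xi+h(y)]\big)\le c_0\,C_1L\,p[v]+1/n .
\]
Neither $c_0$ nor $C_1$ depends on $C_*$. Taking $C_*\ge C_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
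Write
\[
D=\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}=\begin{pmatrix}0&N^T\\N&E\end{pmatrix}.
\]
The block $E$ has zero diagonal, and $n\|D\|^2\le\epsilon$. The matrices $P$ form a group and commute with $\Sigma_0$. Gaussian integration therefore gives
\[
1+\chi^2=\E_P\det(I-DP^TDP)^{-n/2}.
\]
Expand the logarithm of the determinant in a power series. The terms of order two and higher sum to at most $q\|D\|^4$, so
\[
1+\chi^2\le e^{\epsilon^2q/n}\,\E_P\exp\Big(\frac n2\tr(DP^TDP)\Big).
\]
Write $\Pi e_j=\varepsilon_je_{\pi(j)}$, with independent uniform signs $\varepsilon_j$ and a uniform permutation $\pi$. Then
\[
\frac12\tr(DP^TDP)=\sum_{j=1}^p\varepsilon_j\,u^{(j)}_{\pi(j)},\qquad
u^{(j)}=NN^Te_j+E\sum_{i<j}\varepsilon_iE_{ij}e_{\pi(i)} .
\]
The vector $u^{(j)}$ is determined by $(\varepsilon_i,\pi(i))_{i<j}$, and $n\|u^{(j)}\|_2\le2n\|D\|^2\le2\epsilon\le1$. Given these earlier variables, $\pi(j)$ is uniform on $p-j+1$ values. Since $\cosh z\le1+z^2$ for $|z|\le1$,
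\[
\E\Big[\exp\big(n\varepsilon_ju^{(j)}_{\pi(j)}\big)\ \Big|\ (\varepsilon_i,\pi(i))_{i<j}\Big]\le1+\frac{4\epsilon^2}{p-j+1}.
\]
The product of these bounds is at most $\exp\{4\epsilon^2(1+\log p)\}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under measurement error, a sparse graph remains useful well past the point at which its precision matrix can be estimated. For fixed degree and white noise, $\Theta$ needs about $\kappa^2$ rows, whereas $A$ and the optimal linear reconstruction of the signal can be learned in polynomial time from about $\kappa$ rows. Under (A3), and in the regime of Theorem~\ref{thm:hard}, the exponent in the second statement is the best possible for polynomial rates.

Three questions remain open. For $\sqrt n\ll\kappa\ll n$ we place the best efficient value of $R_{\rm cov}$ only between $(\kappa/n)^2$ and $\kappa/n$, up to logarithms. For an unstructured $B$ we use all the rows only when $m\ge n^2$. Finally, Algorithm 1 enumerates supports, and a practical version would have to avoid this.

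\appendix
\section{Proof of Corollary \ref{cor:main} and Proposition \ref{prop:lower}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\|\hat A-A\|_F^2\le M\Psi(\hat A)$. Since $\hat A^{-1}-\Theta=\Theta(A-\hat A)\hat A^{-1}$ and $\hat A\succeq\kappa^{-1}I$, we also have $\|\hat A^{-1}-\Theta\|_F^2\le\kappa^3\Psi(\hat A)$.

For $B=\tau I$, split the rows into two halves. Filter each half with $F(\hat A)$, where $\hat A$ is computed from the other half. Any estimator may be used here, after projection onto the positive semidefinite cone, which does not increase its Frobenius error. For a row $x$ independent of $\hat A$, \eqref{eq:resolvent} gives
\begin{equation}\label{eq:crossfit}
\E\|(F(\hat A)-F(A))x\|_2^2\le\frac{M+\tau}{\tau^2}\,\E\|\hat A-A\|_F^2 .
\end{equation}
Summing over the rows completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
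Let $A$ be block diagonal with $\lfloor m/2\rfloor$ blocks $\big(\begin{smallmatrix}2-u&z\\z&u\end{smallmatrix}\big)$, and with a final entry $1$ if $m$ is odd. We consider two hypercubes, in which each block takes one of two values.

In the first, $u=2/\kappa$ and $z=\pm c/\sqrt n$. In the second, $z=0$ and $u\in\{\kappa^{-1},\kappa^{-1}+\delta\}$, where $\delta=c(\kappa^{-1}\wedge n^{-1/2})$. For $3\le\kappa\le n$ and small $c$, all these matrices lie in $\cA(2,\kappa)$. The row covariance is at least $\tau I$. So for small $c$ the laws of $X$ at neighboring vertices have relative entropy at most $1/4$. By Assouad's lemma, every procedure misidentifies a constant fraction of the blocks on average.

The first hypercube gives $R_{\rm cov}\ge c/n$. It also gives $\E\Psi/m\ge c\kappa/n$, on applying $f^T\Theta f\ge f_j^2/A_{jj}$ to the columns $f$ of $\hat A-A$, at the coordinates with $A_{jj}=2/\kappa$. In the second hypercube the two values of $1/u$ differ by at least $\kappa^2\delta/2$, which gives the last bound.
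\end{proof}

\section{Proof of Proposition \ref{prop:bench}}
\emph{(a)} A family of $s$ real polynomials of degree at most $D$ in $q\le s$ variables has at most $(8eDs/q)^q$ sign patterns, zeros included \cite{War,PR}. There are at most $(m+1)^{md}$ supports for $\Theta$. For each support, and with $\delta=1/(mn)$, consider the polynomials
\[
{\rm adj}(\Theta)_{ij}-l\delta\det\Theta,\qquad i,j\in[m],\quad l\in\mathbb Z,\quad|l|\le M/\delta+1 .
\]
They have degree at most $m$ in at most $md$ variables, and their signs determine $A$ entrywise to within $\delta$. Hence $\bigcup_\kappa\cA(d,\kappa)$ contains a $\delta$-net $\cN$ for $\|\cdot\|_{\max}$ with $\log|\cN|\le Cmd\log(mn)$.

Let $\hat A$ minimize $\|X^TX/n-A'\|_F$ over $A'\in\cN$. Choose $A_\circ\in\cN$ with $\|A_\circ-A\|_F\le1/n$, and put $E=(X^TX-\E X^TX)/n$. All members of $\cN$ have the same trace, so
\[
\|\hat A-A\|_F^2\le\|A_\circ-A\|_F^2+2\langle E,\hat A-A_\circ\rangle .
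\]
For $\Delta=A'-A_\circ$ we have $\|\Delta\|\le M$. Applying \eqref{eq:HW} to ${\rm vec}(X)$ gives, for small $c$,
\[
\E\exp\big\{cn\big(2\langle E,\Delta\rangle-\|\Delta\|_F^2/4\big)\big\}\le1 .
\]
Thus $\E\max_{A'\in\cN}(2\langle E,\Delta\rangle-\|\Delta\|_F^2/4)\le\log|\cN|/(cn)$. Since $\|\hat A-A_\circ\|_F^2\le2\|\hat A-A\|_F^2+2/n^2$, the bound follows.

\emph{(b)} Theorem 1 of \cite{MVL} states the following. Suppose a Gaussian graphical model has degree at most $d$ and nonzero partial correlations of modulus at least $\omega$. Then an algorithm running in time polynomial in $m^d$ and $n$ recovers its graph with probability $1-\delta$, provided $n>320\,\omega^{-2}(d\log m+\log(1/\delta))$. Take $\omega=1/6$ and $\delta=1/n$. If $n$ is too small for this, the asserted bound is trivial. Our estimate lies in $\cS$, so failure to recover the graph adds at most $M^2/n$ to the risk. It remains to analyze the following refit on the true graph.

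Let $\mathcal T$ be the set of $\Theta'$ supported on the graph and the diagonal with $M^{-1}I\preceq\Theta'\preceq\kappa I$. Let $\hat\Theta$ maximize the concave function
\[
l(\Theta')=\tfrac n2\log\det\Theta'-\tfrac12\tr(X^TX\Theta')
\]
over $\mathcal T$ to within $1$, and put $\hat A=\hat\Theta^{-1}$. On positive definite matrices bounded by $MI$, the function $\log\det$ is $M^{-2}$-strongly concave. The formula for the Hellinger affinity of Gaussians therefore gives, with $A'=\Theta'^{-1}$,
\[
\E e^{(l(\Theta')-l(\Theta))/2}
=\Big(\frac{(\det A\det A')^{1/4}}{\det((A+A')/2)^{1/2}}\Big)^n
\le\exp\Big(-\frac{n\|A'-A\|_F^2}{16M^2}\Big).
\]
Take a $(1/n)$-net of $\mathcal T$ in operator norm, of size at most $(3\kappa n)^{md}$. The expected maximum over the net of $\frac12(l(\Theta')-l(\Theta))+n\|A'-A\|_F^2/(16M^2)$ is at most $CmdL$. At the net point nearest to $\hat\Theta$,
\[
l(\Theta')-l(\Theta)\ge-1-\tfrac12\big(mM+\|X\|_F^2/n\big),\qquad
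\|A'-\hat A\|_F\le M^2\sqrt m/n .
\]
Since $\E\|X\|_F^2=nm$, we conclude that $\E\|\hat A-A\|_F^2\le CmdL/n$. \qed

\section{Kac's walk and condition (A3)}\label{app:kac}
Consider $N=k(\log k)^{O(1)}$ steps of the walk. Call an increasing sequence of steps a chain if consecutive members share a coordinate. Place each step in the layer given by the length of the longest chain that ends at it. This writes the product as a rotation circuit whose depth is the greatest length of a chain.

A uniform pair of coordinates meets a given pair with probability at most $4/k$. Hence a chain of length $D$ exists with probability at most
\[
\binom ND\Big(\frac4k\Big)^{D-1}\le k\Big(\frac{4eN}{kD}\Big)^D .
\]
For $D=\lceil22N/k+2\log_2k\rceil$ this is at most $1/k$. A sampler which returns the identity in the exceptional case has polylogarithmic depth and is within $1/k$ of the walk in total variation. Thus the conjecture of \cite{VZ} implies (A3).

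\end{document}
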